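# How Small Can an Echo Chamber Be? Sharp Worst-Case Bounds for Dual Learning with Normal Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Williams's (2017) model of social learning under unobserved heterogeneity, an agent who hears infinitely many opinions learns the composition of the population. We ask how few opinions would serve him equally well if a filter could choose, at no cost, which ones he hears. With $L$ issues, normal parameters and signals, and quadratic loss, we find sharp thresholds as $L\to\infty$, in the worst case over the number and shares of the types. For filters fixed in advance, the threshold is of order $L^{1/4}$. For filters that respond to what he has heard, it is $\log_2\log L$. Above each threshold he obtains the entire value of social learning, and below it he may obtain none. Withholding opinions within mean squared distance $\delta$ of his own leaves the first threshold unchanged if $\delta\ll L^{-1/4}$. If $\delta\gg L^{-1/4}$, even $e^{\sqrt L}$ adaptively chosen opinions can be worthless. The lower bounds use populations with at least exponentially many types.

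> He who knows only his own side of the case, knows little of that.
>
> Mill, *On Liberty.*

## 1 Introduction

People have access to far more opinions than they can attend to, and they often choose to hear those that resemble their own. Williams (2017) offers a reason for trusting such opinions. When people differ in unobservable ways, agreement is evidence that a speaker shares one's tastes or values. An agent then engages in *dual learning*: he learns what is best for him and who is like him at the same time.

Williams shows that divergent opinions are discounted (his Proposition 1) and that agreement on many issues increases influence (Proposition 8). He also identifies the belief reached after hearing the whole population (Proposition 5). These results leave open how much of the population an agent needs to hear, and which part. Two of his examples illustrate the question.

*Restaurant.* A diner has tried many restaurants once each. A review site can show him the ratings of a few other diners. Should they be typical diners, or diners whose ratings nearly duplicate his own?

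*Politics.* A voter holds tentative positions on many policies, and a feed shows him the positions of others. A regulator proposes that the feed show only people who disagree with him to some minimal degree. What does he lose?

We answer these questions in the normal version of Williams's model with $L$ issues. Screening is free, and we count only the opinions that the agent hears. Performance is measured by quadratic loss per issue as $L\to\infty$, in the worst case over the number and shares of the types.

Our first result is that, with filters fixed in advance, the required number of opinions is of order $L^{1/4}$. A representative sample can need to be exponentially large. The construction is an echo chamber: the agent listens to people who nearly agree with him and greatly exaggerates the direction in which they lean. The lower bound holds for filters of every shape.

Our second result lets the filter follow the agent as his opinion changes. The threshold falls to $\log_2\log L$, and it is sharp up to an additive constant. In particular, no bounded number of opinions suffices.

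Our third result shows that the opinions must be close to the agent's own. In the populations we construct, he would learn his parameter almost exactly by hearing everyone. Yet he learns almost nothing from $e^{\sqrt L}$ opinions, however they are chosen, if their mean squared distance from his own is of larger order than $L^{-1/4}$. This exponent is also sharp.

Section 2 discusses earlier work and Section 3 sets out the model. Section 4 determines the size of the chamber, Section 5 considers mandated diversity, and Section 6 concludes.

## 2 Related Literature

Rational reasons for consulting like-minded or familiar sources appear in Calvert (1985), Sethi and Yildiz (2016), Che and Mierendorff (2019), and Hu, Li and Tan (2021). Borgs et al. (2023) study the cost of requiring platforms to diversify their recommendations. In our setting, as in Williams (2017), a speaker is known only through his opinion. Selecting a similar speaker therefore also selects what he will say.

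Williams's limiting belief is the oracle posterior of empirical Bayes theory (Robbins, 1956; Efron, 2011). Saha and Guntuboyina (2020) study how well it can be approximated from a representative sample. The closest work on populations like ours is Romanov, Bendory and Ordentlich (2022). They show that the difficulty of learning a random normal mixture from such a sample changes when the number of components crosses channel capacity. Our difficult populations also lie near capacity. Fluctuations of order $\sqrt L$ at capacity are classical (Polyanskiy, Poor and Verdú, 2010), as is the abrupt change in estimation error there (Merhav, Guo and Shamai, 2010).

Filters are a form of the conditional sampling of Canonne, Ron and Servedio (2015) and Chakraborty et al. (2016), under which some testing problems have doubly logarithmic upper bounds (Falahatgar et al., 2015). Sampling through a normal window is the restricted Gaussian oracle of Lee, Shen and Tian (2021). Xun and Price (2026) use mixtures of many normals to prove a lower bound of roughly $\sqrt L$ queries for diffusion sampling. Their algorithm is given estimates of the gradient of the log density, which is what our agent is trying to learn. We know of no earlier determination of the three thresholds studied here.

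Our fixed scheme combines the mean shift identity of Fukunaga and Hostetler (1975) with Verdú's (2010) formula for mismatched estimation. The repeated square roots in our adaptive scheme are familiar from batched bandits (Perchet et al., 2016).

## 3 Filtered Learning

### 3.1 The Diner's Double

Suppose the review site finds someone whose ratings are identical to the diner's. This is the best evidence of shared tastes that he might hope for, but reading the ratings teaches him nothing. His double was selected for reproducing his lucky and unlucky evenings as well as his tastes.

Now loosen the match. A reviewer who shares his tastes will tend to depart from his ratings in the direction of the truth, so the review becomes useful. If the match is loosened too far, such reviewers are outnumbered by people with other tastes who resemble him by accident. Our results measure the room between these two failures.

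### 3.2 The Model

There are $L$ issues and finitely many types $t=1,\dots,T$, with known positive shares $\gamma=(\gamma_t)$. Nature draws the parameters $\theta^t\in\mathbb R^L$ independently from $\mathcal N(0,\sigma_0^2I)$. Each of infinitely many agents is independently assigned a type according to $\gamma$. He observes its parameter with independent $\mathcal N(0,I)$ noise. We fix $\sigma_0^2>0$ and write
$$\rho=\frac{\sigma_0^2}{1+\sigma_0^2},\qquad C=\tfrac12\log(1+\sigma_0^2).$$

We follow one agent, with unobserved type $J$, parameter $\theta=\theta^J$ and signal $s=\theta+\xi$. Given $s$ alone, $\theta\sim\mathcal N(\rho s,\rho I)$. His opinion $\rho s$ reveals his signal, so we identify opinions with signals.

Let $\phi_v$ be the $\mathcal N(0,vI)$ density, and put
$$g_v(y)=\sum_t\gamma_t\phi_v(y-\theta^t),\qquad f_v=E[g_v]=\phi_{\sigma_0^2+v}.$$
Then $g=g_1$ is the realized density of opinions and $f=f_1$ is its prior expectation.

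The agent chooses $x\in\mathbb R^L$, and his *loss* is $E|x-\theta|^2/L$. On his own he attains loss $\rho$. By Williams's Proposition 5, hearing everyone amounts to learning the realized distribution of parameters $\pi^*$. This yields the *benchmark loss*
$$V(\gamma)=\tfrac1L\,E\big|E[\theta\mid s,\pi^*]-\theta\big|^2 .$$

A *filter* is a measurable function $w:\mathbb R^L\to[0,1]$ that is not almost everywhere zero. Fresh members of the population are screened until one passes, an opinion $y$ passing with probability $w(y)$. The agent hears that opinion, which has density $wg/\int wg$.

A *scheme of size $n$* chooses filters $w_1,\dots,w_n$, hears opinions $Y_1,\dots,Y_n$, and takes an action. It is *fixed* if the filters depend only on $s$ and private randomization. It is *adaptive* if $w_k$ may also depend on $Y_1,\dots,Y_{k-1}$. Schemes may be tailored to $\gamma$.

Given $(s,\pi^*)$, what the agent hears is independent of $\theta$, so no scheme beats the benchmark. Define the *shortfall*
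$$\Delta_F(n)=\sup_{T,\gamma}\Big[\inf_{\text{fixed schemes of size }n}\text{loss}\;-\;V(\gamma)\Big],$$
and define $\Delta_A(n)$ likewise for adaptive schemes. Both lie in $[0,\rho]$. A shortfall tending to $\rho$ means that, for some shares, hearing everyone eliminates almost all loss while no scheme appreciably improves on hearing no one. All limits are taken as $L\to\infty$, with $n\ge1$ depending on $L$.

## 4 The Size of an Echo Chamber

Two calculations are used throughout. First, the benchmark posterior gives type $t$ a weight proportional to $e^{\Lambda_t}$, where
$$\Lambda_t=\log\frac{\gamma_t\phi_1(s-\theta^t)}{f(s)} .$$
Call $\Lambda=\Lambda_J$ the *lead* of the agent's own type. We have
$$\Lambda=\log\gamma_J+CL+\frac12\Big(\frac{|s|^2}{1+\sigma_0^2}-|\xi|^2\Big),\qquad E\Big[\sum_{t\ne J}e^{\Lambda_t}\,\Big|\,J,\theta,s\Big]\le1. \tag{1}$$
The last term of $\Lambda$ is independent of $J$. It is a sum of $L$ i.i.d. variables with mean zero and variance $\rho$.

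Second, call $w(y)=\exp(-|y-c|^2/2h)$ the *window* with center $c$ and width $h$. The speaker who passes it is of type $t$ with probability $\gamma_t\phi_{1+h}(c-\theta^t)/g_{1+h}(c)$. In that case his opinion is
$$Y=c+\frac h{1+h}(\theta^t-c)+\sqrt{\frac h{1+h}}\;\zeta,\qquad \zeta\sim\mathcal N(0,I). \tag{2}$$
It is thus equivalent to a signal about $\theta^t$ with precision $h/(1+h)$.

### 4.1 Fixed Filters

The restaurant example suggests the answer. By (2), the diner needs about $1/h$ reviewers of his own type. Opening the window to width $h$ reduces his type's lead by order $h^2L$. By (1), leads of smaller order than $\sqrt L$ are rare, but leads of that order need not be. He can therefore afford $h\approx L^{-1/4}$.

This intuition concerns only windows. The following proposition shows that no other filter improves on the order it suggests. All proofs are in the appendices.

**Proposition 1 (Fixed Chambers).**

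(a) If $n\ge2L^{1/4}$, then $\Delta_F(n)\le21\,(L^{1/4}/n)^{1/2}$. A single scheme, using neither $\gamma$ nor $\sigma_0^2$, comes this close to the benchmark conditional on every realized population.

(b) If $n/L^{1/4}\to0$, then $\Delta_F(n)\to\rho$.

The scheme in (a) uses one narrow window, centered at a slight perturbation $c$ of the agent's opinion. He then acts at approximately $c+(\bar Y-c)/h$, where $\bar Y$ is the average opinion he has heard. An observer would see him listen only to people who agree with him and then move far beyond their average view.

### 4.2 Adaptive Filters

Now let the voter's feed recenter on his current estimate after each opinion. An opinion heard through a window of width $h$ moves that estimate toward his parameter, which adds order $hL$ to his type's lead. The next window can then have width of order $\sqrt h$. Starting from a negative power of $L$, repeated square roots reach a constant in about $\log_2\log L$ steps.

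**Proposition 2 (Adaptive Chambers).**

(a) If $n-\log_2\log L\to+\infty$, then $\Delta_A(n)\to0$. The scheme need not use $\gamma$.

(b) If $n-\log_2\log L\to-\infty$, then $\Delta_A(n)\to\rho$.

The feed in (a) starts narrow and widens quickly. Its early opinions barely change the voter's position. Their value lies in allowing the feed to find people who share his values while disagreeing with him more.

## 5 Extension: Mandated Diversity

Consider the regulator's proposal. For $0<\delta\le1$, call a scheme *$\delta$-diverse* if each of its filters vanishes on $\{y:|y-s|^2<\delta L\}$. Write $\Delta_F(n,\delta)$ and $\Delta_A(n,\delta)$ for the shortfalls when only such schemes are allowed. We let $\delta$ depend on $L$.

The requirement looks mild. Two people of the same type typically have $|y-s|^2\approx2L$, so it excludes almost nobody who shares the voter's values. The difficulty is that, at these distances, a filter may be unable to pick them out.

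**Proposition 3 (The Width of the Chamber).**

(a) If $\delta L^{1/4}\to0$ and $n/L^{1/4}\to\infty$, then $\Delta_F(n,\delta)\to0$.

(b) If $\delta L^{1/4}\to\infty$ and $n\le\exp(\rho^2\delta^2L/64)$, then $\Delta_A(n,\delta)\to\rho$.

Thus a requirement of vanishing disagreement per issue can raise the number of opinions needed from about $\log_2\log L$ to more than $e^{\sqrt L}$. In Williams's Proposition 1, an opinion loses its weight as disagreement becomes maximal. With many issues and many types, opinions can lose their value at a disagreement per issue that tends to zero.

## 6 Conclusion

In the normal model with many issues, the payoff from hearing the whole population can be approached inside a very small echo chamber. We have determined how small it can be, with and without adaptation, and how narrow it must be.

The lower bounds are worst-case statements and do not describe populations with few types. The upper bounds economize on attention, but the filter may have to screen an enormous number of people. We do not know whether Proposition 2(a), which averages over the normal prior, also holds conditional on every population.

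## A Mathematical Appendix: Fixed Schemes

Write $D(\cdot\|\cdot)$ for relative entropy. We use four standard facts.

**(F1)** $E_P\Psi\le D(P\|Q)+\log E_Qe^{\Psi}$. This is the Donsker–Varadhan inequality.

**(F2)** If $Z\sim\mathcal N(0,I)$, $a\in\mathbb R^L$ and $0<\epsilon<1$, then $\Pr(|Z-a|^2\le(1-\epsilon)L)\le e^{-\epsilon^2L/4}$. This follows from Anderson (1955) and the chi-square Chernoff bound.

**(F3)** $D(\phi_v\|\phi_{v+h})=L\kappa(h/v)$, where $\kappa(a)=\frac12\big[\log(1+a)-\frac a{1+a}\big]\in[0,a^2/4]$ for $a\ge0$.

**(F4)** If $p,q$ are finite normal mixtures, $p_\tau=p*\phi_\tau$ and $q_\tau=q*\phi_\tau$, then
$$\frac d{d\tau}D(p_\tau\|q_\tau)=-\frac12\int p_\tau\,|\nabla\log p_\tau-\nabla\log q_\tau|^2 .$$
This is the differential form of Verdú's (2010) formula. It follows from the heat equation by integration by parts.

*The scheme.* Take $u>0$ with $u^2\sqrt L\le\frac12$, and put $b=uL^{-1/4}$. The agent draws $\tau$ uniformly from $[0,b]$ and then $c$ from $\mathcal N(s,\tau I)$. He hears $n$ opinions through the window with center $c$ and width $h=\tau+u$, and chooses
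$$x=c+\frac{1+\tau}h(\bar Y-c).$$

**Lemma 4.** Conditional on any realized population, the loss of this scheme exceeds the benchmark loss by at most $9uL^{1/4}+12/(nu)$.

*Proof.* Fix the population and condition on $\tau$. The center $c$ has density $p_\tau=g_{1+\tau}$. Put $q_\tau=g_{1+\tau+u}=g*\phi_h$. Given $c$, the opinions are i.i.d. with density $g(y)\phi_h(c-y)/q_\tau(c)$ and are independent of $\theta$. Differentiating $q_\tau$ and $p_\tau$ gives
$$E[Y_1-c\mid c]=h\nabla\log q_\tau(c),\qquad E[\theta\mid c]=c+(1+\tau)\nabla\log p_\tau(c).$$
Let $V_\tau=E|E[\theta\mid c]-\theta|^2/L$, so that $V_0$ is the conditional benchmark loss. Since $1+\tau\le2$, the orthogonal decomposition of $x-\theta$ yields
$$E|x-\theta|^2\le LV_\tau+4\int p_\tau|\nabla\log p_\tau-\nabla\log q_\tau|^2+\frac4{nh^2}E|Y_1-c|^2. \tag{3}$$
We bound the three terms in turn.

*First term.* Let $m(s)=E[\theta\mid s]$ in the fixed population. As $m(s)-\theta=\xi-E[\xi\mid s]$, we have $E|m(s)-\theta|^4\le16E|\xi|^4\le48L^2$. As $\tau^2L\le\frac12$,
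$$\int\frac{\phi_{1+\tau}^2}{\phi_1}-1=(1-\tau^2)^{-L/2}-1\le(1-\tau^2L)^{-1/2}-1\le\tau^2L .$$
Apply the rule $m$ to $c$, and change the law of the noise using Cauchy–Schwarz:
$$LV_\tau\le E|m(c)-\theta|^2\le LV_0+7b\sqrt L\cdot L .$$

*Second term.* Convexity of relative entropy and (F3) give $D(p_\tau\|q_\tau)\le u^2L/4$. By (F4), the average of the second term over $\tau\in[0,b]$ is at most $8D(p_0\|q_0)/b\le2u^2L/b$.

*Third term.* If $c$ had density $q_\tau$, with the law of $Y_1$ given $c$ unchanged, then $Y_1-c$ would be $\mathcal N(0,hI)$. Apply (F1) with this reference law and $\Psi=|Y_1-c|^2/4h$:
$$E|Y_1-c|^2\le4h\Big(\frac{u^2L}4+\frac L2\log2\Big)\le3hL .$$
The third term is therefore at most $12L/(nu)$.

Averaging (3) over $\tau$ bounds the excess loss by $7b\sqrt L+2u^2/b+12/(nu)$, which is the stated bound. ∎

**Proof of Proposition 1(a).** Take $u=n^{-1/2}L^{-1/8}$ in Lemma 4. ∎

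**Proof of Proposition 3(a).** By ignoring some opinions we may assume $n\le L$. Take $u=(L^{-1/4}\max\{\delta,1/n\})^{1/2}$. Then the bound in Lemma 4 vanishes and $\delta/u\to0$.

Keep the action rule, but set the window to zero on $\{|y-s|^2<\delta L\}$. Under the original window, (2) shows that a heard opinion is conditionally a mixture of normals with variance $h/(1+h)\ge u/2$ per coordinate. By (F2), for large $L$ it falls in the excluded set with probability at most $e^{-L/16}$, whatever $s$, $c$, $\tau$ and the population may be. The modification therefore multiplies the joint density of the heard opinions, and hence the loss, by at most $(1-e^{-L/16})^{-n}\to1$. The original loss is at most $\rho+o(1)$, so the increase vanishes. ∎

## B Mathematical Appendix: Lower Bounds

Put $Z=(\theta-\rho s)/\sqrt\rho$ and $\ell(\beta,z)=\exp(\langle\beta,z\rangle-|\beta|^2/2)$. By Bayes' rule, $\phi_1(y-\theta)/f(y)=\phi_\rho(\theta-\rho y)/\phi_{\sigma_0^2}(\theta)$. Hence
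$$\frac{\gamma_J\phi_1(y-\theta)}{f(y)}=e^{\Lambda}\,\ell(\beta,Z),\qquad\beta=\sqrt\rho\,(y-s). \tag{4}$$
All three lower bounds rest on the following inequality. It holds for every $\beta$, which is why the shape of the filter will not matter.

**Lemma 5.** Let $Z\sim\mathcal N(0,I)$, $M\ge0$, $0<\eta\le1$ and $\beta\in\mathbb R^L$. Then
$$E\big[\ell(\beta,Z)^{1+\eta}\,\mathbf 1\{|Z|^2\le L+M\}\big]\le\exp\big(\eta^2L+2\eta M-\eta|\beta|^2/2\big).$$

*Proof.* We have $\ell(\beta,z)^{1+\eta}=\ell(\beta,(1+\eta)z)\,e^{-\eta|\beta|^2/2}$. For $|z|^2\le L+M$, the bound $\log(1+\eta)\ge\eta-\eta^2/2$ gives
$$\frac{\phi_1(z)}{(1+\eta)^L\phi_1((1+\eta)z)}=\exp\Big(\big(\eta+\tfrac{\eta^2}2\big)|z|^2-L\log(1+\eta)\Big)\le e^{\eta^2L+2\eta M}.$$
Substitute $z'=(1+\eta)z$ and use $\int\ell(\beta,z')\phi_1(z')\,dz'=1$. ∎

*The population.* Let $M=M_L$ satisfy $M/\sqrt L\to\infty$ and $M/L\to0$. There are $T_1=\lceil e^{CL-M}\rceil$ *main* types, each with share $\bar\gamma=(1-1/L)/T_1$. There are also $T_2$ *fringe* types, each with share $1/(LT_2)$. Let $\hat g(y)$ be the average of $\phi_1(y-\theta^t)$ over the fringe types.

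**Lemma 6.**

(a) $V(\gamma)\to0$, whatever the choice of $T_2$.

(b) For each $L$, one can choose $T_2$ so that, with probability at least $1-1/L$,
$$\hat g(y)\ge\min\Big\{\tfrac12f(y),\ \max_{|\vartheta|\le L}\phi_1(y-\vartheta)\Big\}\quad\text{for all }y. \tag{5}$$

*Proof.* (a) With probability tending to one, $J$ is a main type. By (1) its lead is then $M+O_p(\sqrt L)$, so its posterior weight tends to one in probability. Let $\theta'$ be drawn from the benchmark posterior. Then $\Pr(\theta'\ne\theta)\to0$, and $s-\theta'$ has the same law as $\xi$. By Cauchy–Schwarz,
$$V(\gamma)\le E|\theta'-\theta|^2/L\le\big(48\Pr(\theta'\ne\theta)\big)^{1/2}\to0 .$$

(b) Fix $L$ and let $T_2\to\infty$. Cover the sphere of radius $L+2$ by finitely many open balls of radius $\frac12$. There is a constant $\alpha>0$ such that, almost surely, each ball eventually contains at least a fraction $\alpha$ of the fringe parameters.

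For $y\ne0$, take a ball containing $(L+2)y/|y|$. Its points $\vartheta'$ satisfy $\langle y,\vartheta'\rangle\ge(L+1)|y|$ and $|\vartheta'|\le L+3$. Hence, for $|\vartheta|\le L$,
$$\hat g(y)/\phi_1(y-\vartheta)\ge\alpha\exp\big(|y|-(L+3)^2/2\big).$$
This is at least one outside a fixed compact set. On that set $f$ is bounded away from zero, and $\hat g\to f$ uniformly almost surely, by the law of large numbers and the Lipschitz continuity of $\phi_1$. So (5) eventually holds almost surely. ∎

*Conditioning.* Choose $T_2$ as in Lemma 6(b). Let $\mathcal G$ consist of $J$, $s$, the parameters of all other types, and the agent's private randomization. Given $\mathcal G$, the vector $Z$ is standard normal. Let $\mathcal E$ be the event that $J$ is a main type, that (5) holds, and that
$$\Lambda\le2M,\qquad|Z|^2\le L+M,\qquad|\theta|\le L .$$
Then $\Pr(\mathcal E)\to1$, so $\Pr(\mathcal E\mid\mathcal G)\ge\frac12$ with probability tending to one.

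For the rest of this appendix, fix such a value of $\mathcal G$ and condition on $\mathcal E$. Let $\mu$ be the resulting law of $\theta$. Its density relative to $\mathcal N(\rho s,\rho I)$ is at most 2. By Lemma 6(a), each lower bound follows once we show, for every fixed $\epsilon\in(0,1)$, that
$$\Pr\big(|x-\theta|^2\le(1-\epsilon)\rho L\big)\to0, \tag{6}$$
uniformly over these values of $\mathcal G$ and over the schemes in question. If $x$ were independent of $\theta$, this probability would be at most $2e^{-\epsilon^2L/4}$ by (F2).

Let $g_-(y)=\sum_{t\ne J}\gamma_t\phi_1(y-\theta^t)$, which is determined by $\mathcal G$. Write $g=(1+r)g_-$, where $r(y,\theta)=\bar\gamma\phi_1(y-\theta)/g_-(y)$. Since $g_-\ge\hat g/L$, (4) and (5) give, for large $L$,
$$r(y,\theta)\le2Le^{2M}\ell(\beta,Z)+L\bar\gamma\le e^{3M}\ell(\beta,Z)+e^{-CL/2}. \tag{7}$$

For a filter $w$, let $P^w_\theta$ be the law of the heard opinion. Let $Q^w$ be the law with density proportional to $wg_-$, which does not depend on $\theta$. Because $\int wg\ge\int wg_-$,
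$$R:=dP_\theta^w/dQ^w\le1+r. \tag{8}$$
Combining (7), (8) and Lemma 5, for every filter, every $\eta\in(0,1]$ and large $L$,
$$\iint R^\eta\,dP^w_\theta\,d\mu=\iint R^{1+\eta}\,d\mu\,dQ^w\le\sup_\beta\int\big(2+e^{3M}\ell\big)^{1+\eta}d\mu\le8+4e^{8M+\eta^2L}\le e^{9M+\eta^2L}. \tag{9}$$

Let $I_k$ be the mutual information between $\theta\sim\mu$ and $(Y_1,\dots,Y_k)$. Let $R_k$ be the ratio (8) for $w_k$, evaluated at $Y_k$. Given the earlier opinions, $Q^{w_k}$ does not depend on $\theta$. The chain rule therefore gives
$$I_k-I_{k-1}\le E\log R_k. \tag{10}$$

Finally, apply (F1) with the product of the marginals of $\theta$ and $(Y_1,\dots,Y_n)$ as reference law. Take $\Psi$ equal to $\epsilon^2L/4$ on the event in (6) and zero elsewhere. This bounds the probability in (6) by $4(I_n+\log3)/(\epsilon^2L)$. Thus $I_n=o(L)$ implies (6).

**Proof of Proposition 1(b).** Take $M=L^{3/4}/n$, which satisfies both requirements on $M$. The filters are determined by $\mathcal G$, so (9) and Jensen's inequality give $E\log R_k\le9M/\eta+\eta L$. With $\eta=3\sqrt{M/L}$, (10) yields
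$$I_n\le6n\sqrt{ML}=6L\,(n/L^{1/4})^{1/2}=o(L).\qquad∎$$

**Proof of Proposition 2(b).** Take $M=L^{3/4}$. Consider the reference law under which $\theta$ and $(Y_1,\dots,Y_{k-1})$ are independent with their true marginals, and $Y_k$ is then drawn from $P_\theta^{w_k}$. The relative entropy of the true law with respect to this one is $I_{k-1}$. Under the reference law, (9) applies conditional on the earlier opinions. So (F1) gives
$$\eta\,E\log R_k\le I_{k-1}+9M+\eta^2L .$$

Put $j_k=(I_k+9M)/L$. If $j_{k-1}\le1$, take $\eta=\sqrt{j_{k-1}}$ and use (10) to obtain
$$j_k\le j_{k-1}+2\sqrt{j_{k-1}}\le3\sqrt{j_{k-1}} .$$
Since $j_0=9L^{-1/4}$, induction gives $j_k\le9\exp(-2^{-k-2}\log L)$ for all $k\le n$, provided the right side is at most one at $k=n$. By hypothesis it tends to zero there. Hence $I_n=o(L)$. ∎

**Proof of Proposition 3(b).** Take $M=\delta L^{3/4}$. This satisfies both requirements on $M$, and $M=o(\delta^2L)$. Put $\eta=\rho\delta/4$. If $|y-s|^2\ge\delta L$, then $\eta|\beta|^2/2\ge2\eta^2L$. Lemma 5 and Jensen's inequality give $\int\ell\,d\mu\le2\exp(2M-\eta^2L/2)$. By (7),
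$$\int r(y,\theta)\,d\mu\le2\exp\big(5M-\rho^2\delta^2L/32\big)+e^{-CL/2}. \tag{11}$$

Consider a reference run of the scheme in which each opinion is drawn from $Q^{w_k}$. This run is independent of $\theta$, so its action satisfies (6). By (8), the total variation distance between $P^w_\theta$ and $Q^w$ is $\int(R-1)^+dQ^w\le\int r\,dQ^w$.

Couple the true and reference runs one step at a time. Averaging over $\theta$, the probability that they ever differ is at most $n$ times the right side of (11). This tends to zero, because $n\le\exp(\rho^2\delta^2L/64)$ and $C\ge\rho/2$. Hence the true run satisfies (6). ∎

*Remark.* For a representative sample, $w\equiv1$ and $\int r\,dQ^w=\bar\gamma/(1-\bar\gamma)$. The same coupling shows that $e^{C'L}$ representative opinions leave the loss at $\rho-o(1)$, for any fixed $C'<C$.

## C Mathematical Appendix: Adaptive Schemes

**Proof of Proposition 2(a).** By ignoring some opinions we may assume $n\le2\log_2\log L$. All estimates below are uniform in $\gamma$. Define
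$$A=\{\Lambda\ge L^{2/5}\},\qquad A'=\{\Lambda\le-L^{2/5}\}.$$
By the central limit theorem, the last term of $\Lambda$ in (1) falls in any given interval of length $2L^{2/5}$ with uniformly vanishing probability. That term is independent of $J$, so $\Pr(A\cup A')\to1$.

Let $x^\circ$ equal $\theta$ on $A$ and $\rho s$ elsewhere. We show that $x^\circ$ is asymptotically as good as the benchmark, and then that the agent can approximate it.

*Step 1: $V(\gamma)\ge E|x^\circ-\theta|^2/L-o(1)$.* Let $m$ be the benchmark action, and put
$$d=E\big[(\theta-\rho s)\mathbf 1_{A'}\mid s,\theta^1,\dots,\theta^T\big].$$
Expanding the square gives
$$LV(\gamma)\ge E\big[|\theta-m|^2\mathbf 1_{A'}\big]\ge E\big[|\theta-\rho s|^2\mathbf 1_{A'}\big]-2E\langle d,m-\rho s\rangle .$$
The first term on the right is $E|x^\circ-\theta|^2-o(L)$. Since $E|m-\rho s|^2\le\rho L$, it suffices to prove $E|d|^2=o(L)$.

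Let $E_0$ refer to the law under which $s\sim f$ is independent of all the parameters. The true law of $(s,\theta^1,\dots,\theta^T)$ has density $\sum_te^{\Lambda_t}$ with respect to it. Therefore $E|d|=E_0|W|$, where
$$W=\sum_te^{\Lambda_t}\,\mathbf 1\{\Lambda_t\le-L^{2/5}\}\,(\theta^t-\rho s).$$
Under $E_0$ and given $s$, the summands are independent. Moreover, $e^{\Lambda_t}/\gamma_t$ is the density of $\mathcal N(\rho s,\rho I)$ with respect to the prior of $\theta^t$.

A standard normal vector satisfies $|E[Z\mathbf 1_S]|\le1$ for every event $S$. So summand $t$ has a conditional mean of norm at most $\gamma_t$. Its conditional second moment is at most $\gamma_te^{-L^{2/5}}L$. Summing over $t$ gives $E_0|W|\le2$ for large $L$. Since $E|d|^3=O(L^{3/2})$, Cauchy–Schwarz yields
$$E|d|^2\le\big(E|d|\cdot E|d|^3\big)^{1/2}=O(L^{3/4}).$$

*Step 2: one opinion distinguishes $A$ from $A'$.* Let $B$ be the ball of radius $1/L$ around $s$. Put $a=\int_Bf$ and $G=\int_Bg$. Both are at most $(2/L)^L$. Use the filter equal to $1$ on $B$ and $L^2a$ elsewhere.

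By (4), the agent's own type contributes $ae^{\Lambda+o_p(1)}$ to $G$. By Markov's inequality, the other types contribute at most $La$ with probability at least $1-1/L$. Thus, outside an event of vanishing probability, $G\ge L^3a$ on $A$ and $G\le2La$ on $A'$.

The odds that the heard opinion lies in $B$ are $G/\big(L^2a(1-G)\big)$. They are at least $L$ in the first case and at most $4/L$ in the second.

*Step 3: on $A$, the other $n-1$ opinions locate $\theta$.* Number them $k=1,\dots,n-1$ and put
$$h_k=\frac\rho{12}\,L^{-(2/3)2^{-k}},\qquad\text{so that}\qquad h_1=\frac\rho{12}L^{-1/3},\quad h_{k+1}^2=\frac\rho{12}h_k .$$
Start from $c_0=s$ and $p_0=1$. At step $k$, hear $Y_k$ through the window with center $c_{k-1}$ and width $h_k$, and set
$$p_k=p_{k-1}+\frac{h_k}{1+h_k},\qquad c_k=c_{k-1}+\frac{Y_k-c_{k-1}}{p_k}.$$

Consider an *ideal run* in which every speaker is of type $J$. By (2) and induction, $c_k-\theta\sim\mathcal N(0,I/p_k)$, independently of $(J,\theta)$. For $k\ge\log_2\log L$ we have $h_k\ge\rho/24$. Hence $p_{n-1}\to\infty$, and $|c_{n-1}-\theta|^2/L\to0$ in probability in the ideal run.

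Couple the true run to the ideal run until the first speaker of another type. Along the ideal run, define
$$\Lambda^{(k)}=\log\frac{\gamma_J\,\phi_{1+h_k}(c_{k-1}-\theta)}{f_{1+h_k}(c_{k-1})}.$$
Given all the parameters and the ideal run, the runs separate at step $k$ with probability at most
$$\frac{\sum_{t\ne J}\gamma_t\phi_{1+h_k}(c_{k-1}-\theta^t)}{\gamma_J\phi_{1+h_k}(c_{k-1}-\theta)} .$$
Given $J$, $\theta$ and the ideal run, the other parameters still have their prior law. Averaging over them, the runs ever separate with conditional probability at most $\sum_ke^{-\Lambda^{(k)}}$.

The difference $\Lambda^{(k)}-\Lambda$ is a sum of $L$ i.i.d. quadratic polynomials in normal variables. The coefficients and the variances of those variables are bounded, so the difference has variance $O(L)$. Writing $h=h_k$ and $v=1/p_{k-1}$, direct calculation and (F3) give
$$\frac{E[\Lambda^{(k)}-\Lambda]}L=\kappa\Big(\frac h{1+\sigma_0^2}\Big)-\kappa(h)+\frac{(1-v)\,\sigma_0^2}{2(1+h)(1+\sigma_0^2+h)}\ \ge\ \frac{\rho(1-v)}8-\frac{h^2}4 .$$
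There are two cases.

- If $k=1$, then $c_0=s$ and the coefficients are $O(h_1)$. Both the mean and the variance of the difference are $O(h_1^2L)=O(L^{1/3})$.
- If $k\ge2$, then $1-v\ge h_{k-1}/3$. The mean is at least $\rho Lh_{k-1}/48\ge\rho^2L^{2/3}/576$.

In each case Chebyshev's inequality gives $\Pr(\Lambda^{(k)}-\Lambda<-L^{2/5}/2)=O(L^{-1/3})$. The probability that $A$ occurs and the runs separate is therefore at most
$$O(nL^{-1/3})+n\exp(-L^{2/5}/2)\to0 .$$

*Step 4: the action.* If the opinion of Step 2 lies outside $B$, choose $x=\rho s$. Otherwise choose the projection of $c_{n-1}$ onto the ball of radius $\sqrt L$ around $\rho s$. This ball contains $\theta$ with probability tending to one, since $\rho<1$.

By Steps 2 and 3, $|x-x^\circ|^2/L\to0$ in probability. It is bounded by $(1+|\theta-\rho s|/\sqrt L)^2$, which has a bounded second moment, so it also converges in mean. By Step 1, the loss of the scheme is at most $V(\gamma)+o(1)$. ∎
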